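\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\argmax}{argmax}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\R}{\mathbb{R}}

\title{Separable Nonnegative Matrix Factorization in Nearly Linear Time,\\ and with Optimal Robustness at the Cost of Successive Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of the $r$ columns of $W$ from a noisy separable $m$-by-$n$ matrix $X=WH+N$. The standard method, the successive projection algorithm, takes $O(mnr)$ operations. Gillis and Vavasis proved that it tolerates noise $\epsilon=O(\sigma/(\sqrt r\kappa^2))$ per column, with error $O(\epsilon\kappa^2)$, where $\sigma$ is the smallest singular value of $W$ and $\kappa$ its conditioning. They asked whether a fast algorithm can do better. We give two randomized algorithms with the optimal error $O(\epsilon\kappa)$. The first removes the factor $r$ from the running time: it takes $\Ot(\nnz(X)+r^3)$ operations and tolerates noise of order $\sigma/\sqrt r$. The second tolerates noise of order $\sigma$, which is optimal, and takes $O(mnr)$ operations up to logarithmic factors as soon as $mn\ge r^3$. We also show that, under the Orthogonal Vectors hypothesis, the factor $r$ cannot be removed when $W$ is rank deficient.
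\end{abstract}

\section{Introduction}

A hyperspectral camera records a vector of $m$ reflectances for each of the $n$ pixels of a scene. If the scene is made of $r$ materials with spectra $w_1,\dots,w_r\in\R^m$, the linear mixing model describes the $j$th pixel as
\[
x_j=\sum_{i=1}^r h_j(i)\,w_i+n_j ,
\]
where the proportions $h_j(i)$ are nonnegative and sum to at most one, and $n_j$ is noise. In matrix form, $X=WH+N$. Recovering $W$ from $X$ is a nonnegative matrix factorization (NMF) problem, and NMF is NP-hard~\cite{V09}.

The problem becomes tractable under \emph{separability}~\cite{DS03,AGKM12}, which asks that every material fill at least one pixel on its own. The task is then to find, among $n$ noisy points, $r$ points close to the vertices of a simplex. The same task arises in topic modeling, where the vertices are anchor words~\cite{A13}. In these applications $n$ is very large, and in text mining $X$ is sparse and $r$ can be in the hundreds. An algorithm is therefore judged on three counts: its running time, the noise level $\epsilon=\max_j\|n_j\|$ that it tolerates, and the distance from its output to the columns of $W$. We express the last two through
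\[
\sigma=\sigma_r(W),\qquad K=\max_i\|w_i\|,\qquad \kappa=K/\sigma\ge 1 .
\]

\subsection{Previous Work}

Gillis and Vavasis~\cite{GV14} analyzed the successive projection algorithm (SPA)~\cite{A01}, which $r$ times selects the longest column and projects it out. It takes $r$ passes over the data and $O(r\nnz(X))\le O(mnr)$ operations. For $\epsilon=O(\sigma/(\sqrt r\kappa^2))$ its error is $O(\epsilon\kappa^2)$, and this error bound is tight~\cite{BG25}. The last question in \cite{GV14} is whether other fast algorithms have better guarantees. Later work falls into three groups.

\begin{itemize}
\item \emph{Post-processing and preconditioning.} Revisiting the selected columns~\cite{A13}, or preconditioning SPA with itself~\cite{GM15}, lowers the error to $O(\epsilon\kappa)$ but does not raise the tolerated noise. Preconditioning with a minimum-volume ellipsoid~\cite{GV15} (see also~\cite{M14}) gives the same error for $\epsilon=O(\sigma/r^{3/2})$. All of these cost at least as much as SPA; see~\cite{BG25} for a recent account.

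\item \emph{Methods based on convex hulls.} These do not need $W$ to have full rank. The linear programming methods~\cite{AGKM12,BRRT12,G13,GL14,M22} are at least quadratic in $n$. The successive nonnegative projection algorithm~\cite{G14} is linear in $n$, but does not improve on the bounds of SPA when $W$ has full rank. The perturbation guarantee of~\cite{AKZ18} needs each vertex to be far from the hull of all other data points, which excludes nearly pure pixels.

\item \emph{Sketching.} Bakshi et al.~\cite{BBKWZ21} learn a latent simplex in time $\Ot(\nnz(X)+(m+n)\poly(r))$. Their model is different: the noise is bounded in spectral norm, a fixed fraction of the points must lie near each vertex, and the singular values of $X$ must satisfy a gap condition.
\end{itemize}

\subsection{Contribution and Outline of the Paper}

We show that neither the running time nor the robustness of SPA is a barrier. We give two algorithms, whose only inputs are $X$ and $r$, and two lower bounds. Here $c>0$ is an absolute constant.

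\begin{itemize}
\item Algorithm~\ref{alg1} takes $\Ot(\nnz(X)+r^3)$ operations and $\polylog(n)$ passes. Its error is $O(\epsilon\kappa)$ whenever $\epsilon\le c\sigma/\sqrt r$ (Theorem~\ref{th1}). We know of no earlier algorithm with this running time, even for $\epsilon=0$.

\item Algorithm~\ref{alg2} has error $O(\epsilon\kappa)$ whenever $\epsilon\le c\sigma$. It takes $\Ot(\nnz(X)+(nr^2+r^4)\log 2\kappa)$ operations (Theorem~\ref{th2}). Up to logarithmic factors, this is at most $mnr$ when $mn\ge r^3$, for instance when $n\ge r^2$.

\item In terms of $\sigma$ and $K$, no algorithm improves on the noise level or the error of Algorithm~\ref{alg2} by more than a constant factor (Theorem~\ref{th3}). So the question of~\cite{GV14} has the strongest possible answer, up to logarithmic factors in the cost and the term $r^4$.

\item If $W$ may have rank $r-1$, the running time of Algorithm~\ref{alg1} is unattainable under the Orthogonal Vectors hypothesis, even without noise (Theorem~\ref{th4}).
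\end{itemize}

The noise is adversarial, one pure column per material suffices, and near duplicates are allowed. The results also have limitations. The algorithms are randomized, their constants are large, and we have not implemented them. We do not obtain nearly linear time and noise $c\sigma$ in a single algorithm.

Several of our tools are known. Preconditioning by an ellipsoid comes from~\cite{GV15,M14}. We compute the ellipsoid with the iteration of Cohen, Cousins, Lee and Yang~\cite{CCLY19}, adding a ridge term as in~\cite{CMM17}. The reweighting in Algorithm~\ref{alg2} follows Clarkson~\cite{C93}; see also~\cite{BrG95,AAABN09}. Our loners adapt those of Arora et al.~\cite{AGKM12}.

Two ideas are new. First, an ellipsoid of only \emph{constant} accuracy already isolates half of the vertices, and these can be recognized and removed together. Second, the same ellipsoid orders the vertices by how hard they are to separate, and few of them are hard. This lets us cover the data with $\Ot(r)$ columns at the optimal noise level.

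Section~\ref{tools} contains the common tools, Sections~\ref{fast} and~\ref{robust} the two algorithms, and Section~\ref{lower} the lower bounds.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $A^\dagger$ for the pseudoinverse, $e_i$ for the unit vectors, and $\Delta^r=\{h\in\R^r_+ : \sum_i h(i)\le1\}$. The number of nonzero entries of $X$ is $\nnz(X)$. Zero rows and columns are discarded, so $\nnz(X)\ge\max(m,n)$. The notation $\Ot$ hides factors polynomial in $\log n$. We count arithmetic operations and, as is customary, charge $O(d^3)$ for a singular value decomposition of order $d$. An event holds \emph{with high probability} (w.h.p.) if its failure probability can be made smaller than any fixed power of $1/n$ by adjusting constants. Every randomized step uses fresh randomness.

\section{Assumptions and Common Tools}\label{tools}

\subsection{Separability and Sketching}\label{sketch}

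We work under the assumption of~\cite{GV14}. As there, $W$ need not be nonnegative.

\begin{assumption}\label{ass}
$X=WH+N\in\R^{m\times n}$, where $W\in\R^{m\times r}$ has rank $r\ge2$, the columns of $H$ belong to $\Delta^r$ and include $e_1,\dots,e_r$, and $\|n_j\|\le\epsilon$ for all $j$.
\end{assumption}

In the proofs we number the columns so that $h_i=e_i$ for $1\le i\le r$. No argument depends on the order in which an algorithm scans the columns. We also add an index $0$, for which $x_0$, $w_0$, $h_0$ and $n_0$ are zero. Column $j$ is \emph{$t$-pure for $i$} if $h_j(i)\ge1-t$. In that case $\|h_j-e_i\|_1\le 2t$, hence
\begin{equation}\label{pure}
\|x_j-w_i\|\le\epsilon+2tK .
\end{equation}
Our goal is an $O(\epsilon/\sigma)$-pure column for each $i$.

We use two standard facts, in which $\eta\in(0,1)$ is any constant.
\begin{itemize}
\item \emph{Sparse embeddings}~\cite{NN13}. For every $k$ and $p$ there is a random matrix, with $k\polylog(k/p)$ rows and $\polylog(k/p)$ nonzero entries per column, that with probability $1-p$ preserves all norms in a given subspace of dimension at most $k$ within a factor $1\pm\eta$.
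\item \emph{Gaussian embeddings}~\cite{JL84}. A scaled Gaussian matrix with $O(\log n)$ rows preserves w.h.p.\ the norms of $\poly(n)$ given vectors within a factor $1\pm\eta$.
\end{itemize}

Both algorithms begin by multiplying $X$ on the left by a sparse embedding with $k=r+1$ and $\eta=1/2$. W.h.p.\ it is accurate on each of the $n$ subspaces $\mathrm{span}(W,n_j)$. It then leaves $H$ unchanged, changes $\sigma$, $K$ and $\epsilon$ by constant factors, and multiplies $\nnz(X)$ by $\Ot(1)$. Since purity depends only on $H$, \emph{we assume until the end of Section~\ref{robust} that $X$ has $d=\Ot(r)$ rows.}

Given a matrix $F$ with $\Ot(r)$ rows and a Gaussian embedding $\Gamma$, we can compute $(\Gamma F)X$ in $\Ot(\nnz(X)+r^2)$ operations. Afterwards any $\|Fx_j\|$ or $\|Fx_j-Fx_l\|$ can be \emph{estimated} in $\Ot(1)$ operations. Unless stated otherwise, estimates are accurate within $1\%$. The large entries of $FX$ can be found at a similar cost, by the tree search used for heavy hitters~\cite{CM05}.

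\begin{lemma}\label{heavy}
Let $F$ have $\Ot(r)$ rows, and let $\|Fx_j\|^2\le L$ for all $j$, where $L\ge 1$. W.h.p., all entries of $FX$ that are at least $1/2$ can be listed, with their exact values, in $\Ot(L\nnz(X)+r^2)$ operations.
\end{lemma}
\begin{proof}
Place the rows of $F$ at the leaves of a balanced binary tree. For each node $v$, store $\Gamma_vF_v$, where $F_v$ consists of the rows below $v$ and $\Gamma_v$ is a Gaussian embedding. For each $j$, descend from the root into every node for which the estimate of $\|F_vx_j\|$ is at least $0.4$, and evaluate exactly the leaves reached. No entry of value at least $1/2$ is missed. At each depth $O(L)$ nodes are examined, each in $\Ot(\nnz(x_j))$ operations.
\end{proof}

\subsection{Certifying a Solution}

The algorithms have to guess the scale of $\sigma$, so they need a way to check their output. For $f\in\R^d$ and $\gamma\ge 0$, define the \emph{cap}
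\[
C_\gamma(f)=\bigl\{0\le j\le n \;:\; f^Tx_j\ge\max_{0\le l\le n} f^Tx_l-\gamma\bigr\}.
\]
We say that $f$ \emph{exposes $w_i$ with gap $\beta>0$} if $f^Tw_i\ge f^Tw_l+\beta$ for all $l\in\{0,\dots,r\}\setminus\{i\}$.

\begin{lemma}\label{cert}
Let $\lambda>0$ and $\delta=\epsilon/\lambda$, and let $f,f_1,\dots,f_r$ have norm at most $1/\lambda$.
\begin{enumerate}
\item[(a)] If $f$ exposes $w_i$ with gap $\beta$, then $i\in C_{2\delta}(f)$, and every column in $C_\gamma(f)$ is $\frac{\gamma+2\delta}{\beta}$-pure for $i$.
\item[(b)] Let $\gamma>4\delta$. Suppose that the caps $C_\gamma(f_1),\dots,C_\gamma(f_r)$ are pairwise disjoint and do not contain $0$. Then, after renumbering the $f_i$, every maximizer $j$ of $f_i^Tx_j$ is $(4\delta/\gamma)$-pure for $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $f^Tx_i\ge f^Tw_i-\delta$ and $f^Tx_j\le f^Tw_i-\beta(1-h_j(i))+\delta$.

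For (b), let $i(a)$ maximize $f_a^Tw_i$ over $0\le i\le r$. Then $\max_jf_a^Tx_j\le f_a^Tw_{i(a)}+\delta$, so $i(a)\in C_\gamma(f_a)$. By the hypothesis, $a\mapsto i(a)$ is a permutation of $\{1,\dots,r\}$, and no other $l\in\{0,\dots,r\}$ belongs to $C_\gamma(f_a)$. For such $l$ we get $f_a^Tw_l\le f_a^Tx_l+\delta\le f_a^Tw_{i(a)}-\gamma+2\delta$. Hence $f_a$ exposes $w_{i(a)}$ with gap $\gamma/2$, and (a) applies to $C_0(f_a)$.
\end{proof}

\subsection{A Preconditioner of Constant Accuracy}

Throughout, $\zeta\le1/4$ is a small absolute constant, fixed by Lemmas~\ref{john} and~\ref{good}. The constant $c$ in the noise bounds is chosen afterwards. We call $\lambda$ the \emph{right scale} if $\zeta\sigma/2<\lambda\le\zeta\sigma$.

\begin{lemma}\label{john}
Let $P\in\R^{d\times d}$ and $0<\lambda\le\zeta\sigma$ be given. Suppose that $y_j:=Px_j=Bg_j+\xi_j$ for all $j$, where
\[
B\in\R^{d\times k},\quad k\ge1,\quad \sigma_k(B)\ge\sigma/2,\quad \|g_j\|_1\le1,\quad\|\xi_j\|\le\zeta\lambda .
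\]
Write $G(u)=\lambda^2I+\sum_ju_jy_jy_j^T$. In $\Ot(\nnz(X)+r^3)$ operations one can compute $u\in\R^n_+$ and a matrix $G$ such that, w.h.p.,
\begin{enumerate}
\item[(a)] $y_j^TG^{-1}y_j\le1$ for all $j$;
\item[(b)] $G(u)\preceq G\preceq(1+3\zeta)G(u)$ and $\|u\|_1\le(1+2\zeta)k$;
\item[(c)] $\tr(B^\dagger GB^{\dagger T})\le(1+O(\zeta))k\le2k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau_j(u)=y_j^TG(u)^{-1}y_j$. Applying a sparse embedding to $\mathrm{diag}(u)^{1/2}X^T$ gives a spectral approximation of $G(u)$, of any constant accuracy, in $\Ot(\nnz(X)+r^3)$ operations. A Gaussian embedding then gives numbers $\tilde\tau_j(u)\in[\tau_j(u),(1+\zeta)\tau_j(u)]$ for all $j$. Starting from $u^0_j=1/n$, perform $T=\lceil\ln(2n)/\zeta\rceil$ updates
\[
u_j^{t+1}=u^t_j\,\tilde\tau_j(u^t).
\]
Let $u$ be the average of $u^0,\dots,u^{T-1}$. Compute $\tilde G$ with $G(u)\preceq\tilde G\preceq(1+\zeta)G(u)$, and set $G=e^\zeta\tilde G$.

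Let $s_1\ge s_2\ge\dots$ be the eigenvalues of $\sum_ju^t_jy_jy_j^T$. Every $y_j$ is within $\zeta\lambda$ of the range of $B$, so $\sum_{l>k}s_l\le\zeta^2\lambda^2\|u^t\|_1$. Therefore
\[
\|u^{t+1}\|_1\le(1+\zeta)\sum_l\frac{s_l}{s_l+\lambda^2}\le(1+\zeta)\bigl(k+\zeta^2\|u^t\|_1\bigr).
\]
By induction $\|u^t\|_1\le(1+2\zeta)k$. Together with $e^\zeta(1+\zeta)\le1+3\zeta$, this proves (b).

For (a), let $y_j\neq0$. Since $u^t_j\tau_j(u^t)\le1$, we have $u_j^T\le2$, hence $\prod_{t<T}\tau_j(u^t)\le u_j^T/u^0_j\le2n$. The function $1/\tau_j(u)=\min\{f^TG(u)f : f^Ty_j=1\}$ is concave in $u$. By the inequality of arithmetic and geometric means, $1/\tau_j(u)\ge(2n)^{-1/T}\ge e^{-\zeta}$, which gives (a).

Finally, $\lambda\|B^\dagger\|\le2\zeta$ and $\|B^\dagger\xi_j\|\le\zeta$. So the trace in (c) is at most $(1+3\zeta)\bigl(4\zeta^2k+(1+\zeta)^2\|u\|_1\bigr)$.
\end{proof}

\section{A Recursive Algorithm in Nearly Linear Time}\label{fast}

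Like SPA, Algorithm~\ref{alg1} alternates selection and projection, but each round selects at least half of the missing vertices. The preconditioner is too coarse to be trusted on all of them, and a wrong projection cannot be undone. A candidate is therefore accepted only if it lies in a thin cap of very small diameter. We set
\[
\theta=\frac1{4000\sqrt r},
\]
and $C$ denotes a large absolute constant. A \emph{trial} is one iteration of the outer loop. It is abandoned if it exceeds the number of rounds or operations proved below for the right scale.

\begin{algorithm}[ht!]
\caption{Separable NMF in nearly linear time}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE A matrix $X$ satisfying Assumption~\ref{ass}, sketched as in Section~\ref{sketch}, and $r$.
\ENSURE Indices of $r$ columns of $X$ close to the columns of $W$.
\STATE Compute $\lambda_0\in[\frac12\sigma_r(X),\frac32\sigma_r(X)]$ from a sparse embedding of $X^T$.
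\FOR{$\lambda=\lambda_0,\lambda_0/2,\lambda_0/4,\dots$}
\STATE $Q=\emptyset$.
\WHILE{$k:=r-|Q|>0$}
\STATE Let $P$ be the projector onto the orthogonal complement of the columns of $X(:,Q)$.
\STATE Compute $u$ and $G$ by Lemma~\ref{john}. Define, implicitly, $z_j=G^{-1/2}Px_j$.
\STATE Draw $\lceil Ck\log n\rceil$ independent indices $p$ with probabilities $u_p/\|u\|_1$.
\STATE For each $p$, let $q(p)=\argmax_jz_p^Tz_j$ and $A_p=\{j : z_p^Tz_j\ge z_p^Tz_{q(p)}-\theta\}$. \emph{Accept} $p$ if $z_p^Tz_{q(p)}\ge3/4$ and the estimate of $\|z_j-z_{q(p)}\|$ is at most $15\theta$ for all $j\in A_p$.
\STATE Choose a maximal family of accepted $p$ with disjoint sets $A_p$. Add their $q(p)$ to $Q$.
\ENDWHILE
\STATE Let $F=X(:,Q)^\dagger$. If $FX(:,Q)=I_r$, $\|F\|\le1/\lambda$, and all estimates of $\|Fx_j\|$ are at most $1.1$, return the position of a largest entry in each row of $FX$.
\ENDFOR
\end{algorithmic}
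\end{algorithm}

\subsection{Analysis of a Single Round of Algorithm~\ref{alg1}}

In this subsection $\epsilon\le c\sigma/\sqrt r$ and $\lambda$ is the right scale. For $c$ small enough,
\[
\nu:=3\epsilon/\lambda\le\min(\zeta,\theta/2).
\]
We call $Q$ \emph{accurate} if $Q=\{q_i : i\in I\}$ for some $I\subseteq\{1,\dots,r\}$, with
\[
\sum_{i\in I}\bigl(1-h_{q_i}(i)\bigr)^2\le10^{-4}.
\]
Let $J$ be the complement of $I$, so that $k=|J|$. We first show that projecting out an accurate set leaves a problem of the same kind, with no accumulation of noise.

\begin{lemma}\label{resid}
Let $Q$ be accurate.
\begin{enumerate}
\item[(a)] If $k\ge1$, then $Px_j=Bg_j+\xi_j$, where $B=PW(:,J)$, $\sigma_k(B)\ge\sigma/2$, $\|\xi_j\|\le3\epsilon$, and
\begin{equation}\label{g}
g_j=\sum_{i\in J}h_j(i)\,e_i+\sum_{i\in I}h_j(i)\,v_i\in\R^J\qquad\text{with }\|v_i\|_1\le0.03 .
\end{equation}
\item[(b)] If $k=0$, then $X(:,Q)$ has rank $r$, and $F=X(:,Q)^\dagger$ satisfies $\|F\|\le2/\sigma$ and $\|Fx_j\|\le1.05$ for all $j$.
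\end{enumerate}
\end{lemma}
\begin{proof}
Let the $i$th column of $\hat W$ be $x_{q_i}$ for $i\in I$, and $w_i$ for $i\in J$. Then $\hat W=W(I_r+E)+\hat N$. Here the columns of $\hat N$ have norm at most $\epsilon$, and the $i$th column of $E$ is $h_{q_i}-e_i$ for $i\in I$ and zero otherwise. By accuracy, $\|E\|_F\le0.02$ and the columns of $E$ have $\ell_1$-norm at most $0.02$. Hence
\[
\sigma_r(\hat W)\ge0.98\,\sigma-\sqrt r\,\epsilon\ge\sigma/2 .
\]
The columns of $(I_r+E)^{-1}-I_r$ have $\ell_1$-norm at most $0.03$, and those indexed by $J$ vanish. With $\hat h_j=(I_r+E)^{-1}h_j$, we obtain
\[
x_j=\hat W\hat h_j+(n_j-\hat N\hat h_j),\qquad\|\hat h_j\|_1\le1.03,\qquad\|n_j-\hat N\hat h_j\|\le3\epsilon .
\]
This gives (b). For (a), apply $P$, which annihilates the columns of $\hat W$ indexed by $I$, and let $g_j=\hat h_j(J)$. Moreover, $\|Ba\|=\min_{a'}\|W(:,J)a+X(:,Q)a'\|\ge\sigma_r(\hat W)\|a\|$ for all $a$.
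\end{proof}

Assume now that $k\ge1$. By~\eqref{g}, for all $j$ and all $i\in J$,
\begin{equation}\label{g2}
\|g_j\|_1\le1,\qquad g_j(i)\ge-0.03,\qquad 1-g_j(i)\ge0.97\,(1-h_j(i)).
\end{equation}
In particular Lemma~\ref{john} applies. For $i\in J$, let $b_i=G^{-1/2}Be_i$ and $\phi_i=G^{1/2}B^{\dagger T}e_i$. These families are biorthogonal: $\phi_i^Tb_l$ is $1$ if $i=l$ and $0$ otherwise. Since $G\succeq\lambda^2I$ and $g_i=e_i$,
\begin{equation}\label{z}
\|z_j\|\le1,\qquad\Bigl\|z_j-\sum_{i\in J}g_j(i)b_i\Bigr\|\le\nu,\qquad\|b_i\|\le1+\nu,\qquad\sum_{i\in J}\|\phi_i\|^2\le(1+O(\zeta))k\le2k .
\end{equation}
As $\|g_j-e_i\|_1\le2(1-g_j(i))$, we also have
\begin{equation}\label{z2}
\|z_j-b_i\|\le2(1+\nu)(1-g_j(i))+\nu .
\end{equation}

Call $i\in J$ \emph{good} if $\|\phi_i-b_i\|\le0.01$ and the columns $j$ with $g_j(i)\ge0.95$ have total weight $\sum u_j\ge1/2$. A good vertex is almost orthogonal to \emph{all} other vertices, good or not.

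\begin{lemma}\label{good}
At least half of the indices in $J$ are good, and $\|u\|_1\ge k/2$.
\end{lemma}
\begin{proof}
By biorthogonality and~\eqref{z},
\[
\sum_i\|\phi_i-b_i\|^2=\sum_i\bigl(\|\phi_i\|^2+\|b_i\|^2-2\bigr)=O(\zeta)k .
\]
Let $a_i=\sum_ju_jg_j(i)^2$ and $\eta_i=\sum_ju_j(e_i^TB^\dagger\xi_j)^2$, so that $\sum_i\eta_i\le2\zeta^2k$. From $\phi_i^Tb_i=1$ and Lemma~\ref{john}(b),
\[
(1+\zeta)^{-2}\le\|\phi_i\|^2\le(1+3\zeta)\Bigl(4\zeta^2+(1+\zeta)a_i+(1+\zeta^{-1})\eta_i\Bigr).
\]
Hence $1-a_i\le O(\zeta)+2\eta_i/\zeta$, and $\sum_i(1-a_i)_+=O(\zeta)k$. In particular $\|u\|_1\ge\sum_ia_i\ge k/2$. The numbers $d_i=\sum_ju_j\bigl(|g_j(i)|-g_j(i)^2\bigr)$ are nonnegative, and their sum is at most $\|u\|_1-\sum_ia_i=O(\zeta)k$.

By Markov's inequality, for $\zeta$ small enough, at least half of the indices satisfy
\[
\|\phi_i-b_i\|^2+(1-a_i)_++d_i\le10^{-4}.
\]
Take such an $i$. Since $t^2\le19(|t|-t^2)$ for $|t|\le0.95$, the columns with $|g_j(i)|<0.95$ contribute at most $19d_i$ to $a_i$. The other columns therefore have weight at least $a_i-19d_i\ge1/2$, and they satisfy $g_j(i)\ge0.95$ by~\eqref{g2}.
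\end{proof}

\begin{lemma}\label{round}
Let $Q$ be accurate. W.h.p., one round takes $\Ot(\nnz(X)+r^3)$ operations and adds to $Q$ columns $q_i$, $i\in J'$, where $J'\subseteq J$, $|J'|\ge k/2$, and
\[
\sum_{i\in J'}\bigl(1-h_{q_i}(i)\bigr)^2\le700\,k\theta^2 .
\]
\end{lemma}
\begin{proof}
\emph{Accepted candidates are nearly pure.} Let $p$ be accepted and $q=q(p)$. Then $\|z_j-z_q\|\le16\theta$ for all $j\in A_p$. The linear function $g\mapsto z_p^T\sum_ig(i)b_i$ is at least $z_p^Tz_q-\nu>0.7$ at $g_q$, and at most $0.04$ at $0$ and at the vectors $v_i$. By~\eqref{g}, some $i\in J$ has $z_p^Tb_i\ge z_p^Tz_q-\nu$. Since $2\nu\le\theta$, the pure column $i$ belongs to $A_p$. Therefore
\[
1-g_q(i)=\phi_i^T\Bigl(b_i-\sum_lg_q(l)b_l\Bigr)\le\|\phi_i\|(16\theta+2\nu),
\]
and~\eqref{g2} gives
\begin{equation}\label{imp}
1-h_q(i)\le18\,\theta\|\phi_i\| .
\end{equation}

\emph{No vertex is selected twice.} For distinct $i,l\in J$, the identity $\phi_i^T(b_i-b_l)=1$ gives $\|z_i-z_l\|\ge1/\sqrt{2k}-2\nu>64\theta$. The points $z_j$ of an accepted set $A_p$ have diameter at most $32\theta$. So each accepted set contains exactly one index of $J$, and two accepted sets meet if and only if they contain the same one. Let $J'$ be the set of indices of $J$ that lie in an accepted set. Step 9 adds exactly one column for each $i\in J'$. By~\eqref{imp} and~\eqref{z}, the sum in the statement is at most $18^2\theta^2\cdot2k$.

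\emph{Every good index is in $J'$.} Let $i$ be good. Each draw satisfies $g_p(i)\ge0.95$ with probability at least $1/(4k)$, so w.h.p.\ some draw $p$ does. By~\eqref{z2}, $\|z_p-\phi_i\|\le0.111$. Hence $z_p^Tb_i\ge0.88$, and $|z_p^Tb_l|\le0.12$ for $l\ne i$. It follows that
\[
z_p^Tz_j\le z_p^Tb_i-0.76\,(1-g_j(i))+\nu\quad\text{for all }j,\qquad z_p^Tz_i\ge z_p^Tb_i-\nu\ge3/4 .
\]
Every $j\in A_p$ thus has $1-g_j(i)\le3\theta$, and so $\|z_j-b_i\|\le7\theta$ by~\eqref{z2}. Hence $p$ is accepted, and the index of $J$ in $A_p$ is $i$. Lemma~\ref{good} gives $|J'|\ge k/2$.

\emph{Cost.} Let $F'$ have the rows $z_p^TG^{-1/2}P$, one for each draw. It is formed in $\Ot(r^3)$ operations. For fixed $j$, $\|F'x_j\|^2=\sum_p(z_p^Tz_j)^2$ is a sum of independent terms in $[0,1]$. Since $\sum_lu_lz_lz_l^T\preceq I$, each term has mean at most $1/\|u\|_1\le2/k$. By the Chernoff bound, w.h.p.\ $\|F'x_j\|^2=O(\log n)$ for all $j$. Lemma~\ref{heavy} then lists the $O(n\log n)$ pairs with $z_p^Tz_j\ge1/2$. This list determines $q(p)$ and $A_p$ whenever $z_p^Tz_{q(p)}\ge3/4$, and the other $p$ are rejected. Steps 8 and 9 spend $\Ot(1)$ further operations per listed pair.
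\end{proof}

\subsection{Error Bound for Algorithm~\ref{alg1}}

\begin{theorem}\label{th1}
There is an absolute constant $c>0$ with the following property. Let $X$ satisfy Assumption~\ref{ass} with $\epsilon\le c\sigma/\sqrt r$. With probability at least $1-1/n$, Algorithm~\ref{alg1} stops after
\[
\Ot\bigl(\nnz(X)+r^3\bigr)
\]
operations and $\polylog(n)$ passes over $X$, and its output $j_1,\dots,j_r$ satisfies, after renumbering,
\begin{equation}\label{concl}
h_{j_i}(i)\ge1-O(\epsilon/\sigma)\quad\text{and}\quad\|x_{j_i}-w_i\|=O(\epsilon\kappa)\qquad\text{for all }i .
\end{equation}
\end{theorem}
\begin{proof}
The pure columns show that $\sigma_r(X)\ge\sigma-\sqrt r\epsilon\ge\sigma/2$. Every column is within $\sigma+\epsilon$ of the span of the first $r-1$ left singular vectors of $W$, so $\sigma_r(X)\le2\sqrt n\,\sigma$. Hence one of the first $O(\log n)$ trials has the right scale.

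Suppose that this trial is reached. By induction with Lemma~\ref{round}, each round at least halves $k$, and $Q$ remains accurate. Indeed, the values of $k$ sum to at most $2r$, and $1400\,r\theta^2\le10^{-4}$. After $O(\log r)$ rounds $k=0$, and the test of step 11 succeeds by Lemma~\ref{resid}(b). Each round reads $X$ only $O(\log n)$ times.

The algorithm therefore stops at some $\lambda>\zeta\sigma/2$, possibly before the right scale. In any case $\|Fx_j\|\le1.12$ for all $j$, so no column of $FX$ has two entries of value at least $0.9$. Every row of $FX$ contains a $1$. The caps $C_{0.1}$ of the rows of $F$ are thus disjoint and avoid $0$, and Lemma~\ref{heavy} finds the largest entry in each row. Lemma~\ref{cert}(b) and~\eqref{pure} give~\eqref{concl}.
\end{proof}

\section{Optimal Robustness at the Cost of SPA}\label{robust}

Beyond the noise level $\sigma/\sqrt r$, projections are no longer safe. For example, subtracting $1/r$ from every entry of $W=I_r$ moves each column by $1/\sqrt r$ and makes the columns linearly dependent. Algorithm~\ref{alg2} works with convex hulls instead. Testing a column against the hull of $\Ot(r)$ others will cost $\Ot(r^2)$ operations, so the main difficulty is to keep the hull that small.

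We compute $G$ once per trial, by Lemma~\ref{john} with $P=I$, and then go through \emph{phases} $\rho=1,2,4,\dots$. In phase $\rho$ we maintain a set $S$ of indices containing $0$, and we measure a vector $f\in\R^d$ by the norm
\[
|f|_S=(f^T\Sigma f)^{1/2}+\max_{s\in S}|f(s)|,\qquad\text{where }\ \Sigma=G/\rho+\lambda^2I .
\]
In this section $f(j)$ abbreviates $f^Tx_j$. A small $\rho$ allows only simple separating vectors, so few samples are needed per vertex. A large $\rho$ needs more samples per vertex, but by then only $O(r/\rho)$ vertices are missing.

The constants are
\[
\theta_3=1/20,\qquad\theta_2=\theta_3/100,\qquad\theta_1=\theta_2/100,\qquad\gamma=\theta_2/10 .
\]
The procedure \textsc{Test} is described in Lemma~\ref{test}. As before, a trial is abandoned if it exceeds the operation count proved for the right scale.

\begin{algorithm}[ht!]
\caption{Separable NMF with optimal robustness}\label{alg2}
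\begin{algorithmic}[1]
\REQUIRE A matrix $X$ satisfying Assumption~\ref{ass}, sketched as in Section~\ref{sketch}, and $r$.
\ENSURE Indices of $r$ columns of $X$ close to the columns of $W$.
\FOR{$\lambda=\lambda_0,\lambda_0/2,\lambda_0/4,\dots$, where $\lambda_0=\max_j\|x_j\|$,}
\STATE Compute $G$ by Lemma~\ref{john} with $P=I$. Let $Q=\emptyset$.
\FOR{$\rho=1,2,4,\dots$, up to the first power of two that is at least $4r$,}
\STATE Let $\mu_j=1/n$ for $1\le j\le n$, and $D=\lceil C\rho\log n\rceil$. Let $S$ consist of $0$, $Q$, and $D$ independent draws from $\mu$.
\FOR{$j=1,\dots,n$}
\WHILE{\textsc{Test}$(j,S,\theta_1)$ returns a vector $f$}
\STATE $E=\{l : f(l)>\max_{s\in S}f(s)\text{ or }|f(l)|>\max_{s\in S}|f(s)|\}$.
\STATE Let $\mu_E$ be the restriction of $\mu$ to $E$, normalized to total mass one. Add $D$ independent draws from $\mu_E$ to $S$, and set $\mu\leftarrow\mu+\mu_E$.
\ENDWHILE
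\ENDFOR
\STATE For each $s\in S$, let $U_s=\{l\in S : \textsc{Test}(s,\{l\},\theta_3)\text{ returns a vector}\}$.
\STATE Call $s$ a \emph{loner} if $0\in U_s$ and \textsc{Test}$(s,U_s,\theta_2)$ returns a vector $f_s$. Scale it so that $|f_s|_S=1$.
\STATE Let $Q$ consist of one maximizer $j$ of $f_s(j)$ for each loner $s$.
\ENDFOR
\STATE Choose a maximal family of loners of the last phase whose caps $C_\gamma(f_s)$ are disjoint and avoid $0$. If it has $r$ members, return their maximizers.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{An Approximate Separation Test}

The test is a perceptron iteration in the spirit of Gilbert's algorithm~\cite{Gil66}, run on a Gram matrix as in~\cite{AKZ18}.

\begin{lemma}\label{test}
Let $\theta\in(0,1)$ be a constant, $\emptyset\neq U\subseteq S$, $|S|=\Ot(r)$ and $\rho\le8r$. Suppose that $x_l^TG^{-1}x_l\le1$ for all $l$. There is a deterministic procedure \textsc{Test}$(j,U,\theta)$ that either returns a vector $f$ with
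\[
f(j)-\max_{l\in U}f(l)>\tfrac\theta2\,|f|_S ,
\]
or returns nothing, in which case
\[
f(j)-\max_{l\in U}f(l)\le\theta\,|f|_S\qquad\text{for all }f\in\R^d .
\]
The vector returned belongs to a set of size $n^{O(\rho)}$ that depends only on $X$, $\Sigma$, $\rho$ and $\theta$. Given $\Sigma^{-1/2}$, the vectors $y_l=\Sigma^{-1/2}x_l$, and their Gram matrix on $S$, the procedure takes $\Ot(r^2)$ operations.
\end{lemma}
\begin{proof}
We have $\|y_l\|^2\le\rho$. So the vectors $y_j-y_l\pm\theta y_s$, with $l\in U$ and $s\in S$, have norm at most $3\sqrt\rho$. Let $Y$ be the set of these vectors. For $f=\Sigma^{-1/2}v$,
\begin{equation}\label{gen}
\min_{y\in Y}v^Ty=f(j)-\max_{l\in U}f(l)-\theta\max_{s\in S}|f(s)|,\qquad\|v\|=(f^T\Sigma f)^{1/2}.
\end{equation}
Start with $v_0=0$. At step $t$, let $y\in Y$ minimize $v_t^Ty$. If $v_t^Ty>\frac\theta2\|v_t\|$, return $\Sigma^{-1/2}v_t$, which is valid by~\eqref{gen}. Otherwise set $v_{t+1}=v_t+y$. Then $\|v_{t+1}\|^2\le(\|v_t\|+\theta/2)^2+9\rho$, and by induction $\|v_t\|\le\theta t/2+3\sqrt{\rho t}$.

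Stop after $T=\lceil36\rho/\theta^2\rceil$ steps. The point $v_T/T$ lies in the convex hull of $Y$ and has norm at most $\theta$. Hence $\min_{y\in Y}v^Ty\le\theta\|v\|$ for all $v$, which by~\eqref{gen} is the second alternative.

Each $v_t$ is a sum of at most $T$ vectors, each among $2(n+1)^3$ possibilities. Computing all $y_j^Ty_s$ takes $\Ot(r^2)$ operations. Each step then takes $O(|S|)$ operations if we maintain $\|v_t\|^2$, $v_t^Ty_j$ and all $v_t^Ty_s$.
\end{proof}

\subsection{Analysis of a Single Phase of Algorithm~\ref{alg2}}

In this subsection $\epsilon\le c\sigma$ and $\lambda$ is the right scale. For $c$ small enough,
\[
\delta:=\epsilon/\lambda\le\min(\zeta,\theta_1\theta_2/200).
\]
So Lemma~\ref{john} applies with $B=W$. Since $\lambda\|f\|\le|f|_S$, we have $|f^Tn_j|\le\delta|f|_S$ for all $f$ and $j$.

Let $\psi_i^T$ be the $i$th row of $W^\dagger$. Then $|\psi_i(j)-h_j(i)|\le\delta$ for all $j$. Call $i$ \emph{visible} in phase $\rho$ if $\psi_i^TG\psi_i\le\rho/2$. In that case $\psi_i^T\Sigma\psi_i\le1/2+\zeta^2\le1$, and so $|\psi_i|_S\le3$. By Lemma~\ref{john}(c),
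\begin{equation}\label{few}
\text{fewer than $4r/\rho$ indices are not visible in phase $\rho$.}
\end{equation}

The next lemma charges all sampling to the vertices that are still missing.

\begin{lemma}\label{cover}
Suppose that, at the start of a phase, $Q$ contains a $(\theta_1/20)$-pure column for every $i$ outside a set $J$ of size $k$. W.h.p., steps 7 and 8 are executed at most $k(1+\log_2n)$ times in this phase. After step 10,
\begin{equation}\label{star}
f(j)\le\max_{s\in S}f(s)+\theta_1|f|_S\qquad\text{for all $f$ and all $j$.}
\end{equation}
\end{lemma}
\begin{proof}
\emph{Every set $E$ contains an index of $J$.} Suppose not. Scale $f$ so that $|f|_S=1$, and let $a=\max_{s\in S}f(s)\ge0$, $M=\max_i|f^Tw_i|$ and $t=\theta_1/20$. For $i\in J$, we have $i\notin E$, hence $f^Tw_i\le a+\delta$ and $|f^Tw_i|\le1+\delta$. For $i\notin J$, some $s\in Q\subseteq S$ satisfies $|f^Tw_i-f(s)|\le2tM+\delta$. So $M\le1+\delta+2tM$, which gives $M\le2$. Consequently $f^Tw_i\le a+4t+\delta$ for $0\le i\le r$, and
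\[
f(j)\le a+4t+2\delta<a+\theta_1/2 .
\]
This contradicts Lemma~\ref{test}.

\emph{W.h.p., every set $E$ has $\mu(E)\le1$ when it is formed.} Fix a set $E_0$ of indices. After each batch of draws and the corresponding update of $\mu$, let $Z=e^{D\mu(E_0)}$ if no draw of this phase has fallen in $E_0$, and $Z=0$ otherwise. Before the first batch, put $\mu=0$ and $Z=1$. A batch from a distribution that gives mass $p$ to $E_0$ increases $\mu(E_0)$ by $p$, and misses $E_0$ with probability $(1-p)^D\le e^{-Dp}$. So $Z$ is a nonnegative supermartingale. By the maximal inequality, the probability that at some time $E_0\cap S=\emptyset$ and $\mu(E_0)>1$ is at most $e^{-D}$.

A set $E$ is determined by $f$ and two thresholds, each with at most $n+1$ possible values. By Lemma~\ref{test}, it belongs to a family of $n^{O(\rho)}$ sets that is fixed before the phase starts. It is disjoint from $S$ when it is formed. A union bound proves the claim for $C$ large enough.

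\emph{Counting.} When $\mu(E)\le1$, step 8 at least doubles every weight in $E$. The weight of $i\in J$ starts at $1/n$, and is at most $1$ whenever a set $E$ containing $i$ is formed. So $i$ belongs to at most $1+\log_2n$ of the sets $E$, which gives the count.

Finally, \eqref{star} holds for $j$ when its loop ends, and the right-hand side can only increase as $S$ grows. For $j=0$ it is trivial.
\end{proof}

Inequality~\eqref{star} alone only provides $O(\theta_1)$-pure columns, which is not enough to start the next phase. Steps 11 to 13 restore the accuracy, so that errors do not build up over the phases. They may also put useless columns in $Q$, but these do no harm because nothing is projected out.

\begin{lemma}\label{loner}
Suppose that~\eqref{star} holds.
\begin{enumerate}
\item[(a)] For every visible $i$, there is a loner $s_i$ that is $4\theta_1$-pure for $i$.
\item[(b)] If $s$ is a loner, $i$ is visible and $h_s(i)\ge3/4$, then $f_s$ exposes $w_i$ with gap $\theta_2/4$.
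\item[(c)] If all indices are visible, then every loner $s$ has $h_s(i)\ge3/4$ for some $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We start with two observations. If $|f|_S=1$, then~\eqref{star} applied to $\pm f$ gives $|f^Tw_i|\le1+\theta_1+\delta\le2$ for all $i$. Hence
\begin{equation}\label{lip}
|f(j)-f^Tw_i|\le4(1-h_j(i))+\delta\qquad\text{for all }i\geq 1\text{ and all }j .
\end{equation}
Next, let $l\in S\setminus U_s$. By Lemma~\ref{test}, $|f(s)-f(l)|\le\theta_3|f|_S$ for all $f$. Taking $f=\psi_i$, we get
\begin{equation}\label{near}
|h_s(i)-h_l(i)|\le3\theta_3+2\delta\le1/5\qquad\text{for all visible }i .
\end{equation}

(a) Apply~\eqref{star} with $f=\psi_i$ and $j=i$. This gives $s\in S$ with $h_s(i)\ge1-3\theta_1-2\delta\ge1-4\theta_1$. By~\eqref{near}, $0\in U_s$. For $l\in U_s$, there is an $f$ with $|f|_S=1$ and $f(s)-f(l)>\theta_3/2$. By~\eqref{lip},
\[
\theta_3/2<16\theta_1+4(1-h_l(i))+2\delta ,
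\]
so $1-h_l(i)\ge\theta_3/10$. Therefore, for all $l\in U_s$,
\[
\psi_i(s)-\psi_i(l)\ge\theta_3/10-4\theta_1-2\delta>3\theta_2\ge\theta_2|\psi_i|_S .
\]
So \textsc{Test}$(s,U_s,\theta_2)$ must return a vector, and $s$ is a loner.

(b) Let $f=f_s-\psi_i$, so that $|f|_S\le4$. For $l\in U_s$, we have $f(l)\le f_s(s)-\theta_2/2+\delta$. For $l\in S\setminus U_s$, we have $f_s(l)\le f_s(s)+\theta_3$, and $h_l(i)\ge1/2$ by~\eqref{near}. Hence $f(l)\le f_s(s)+\theta_3-1/2+\delta$, and the first bound holds on all of $S$. Now let $l\in\{0,\dots,r\}\setminus\{i\}$, visible or not. Since $\psi_i^Tw_l=0$, inequality~\eqref{star} gives
\[
f_s^Tw_l=f^Tw_l\le f(l)+4\delta\le f_s(s)-\theta_2/2+4\theta_1+5\delta .
\]
On the other hand, $\max_{0\le l\le r}f_s^Tw_l\ge f_s(s)-\delta$. The maximum is thus attained at $i$, with gap at least $\theta_2/2-4\theta_1-6\delta\ge\theta_2/4$.

(c) Since $0\in U_s$, we have $f_s(s)>\theta_2/2>\delta$. So some $i\ge1$ satisfies $f_s^Tw_i\ge f_s(s)-\delta$. By (a) and~\eqref{lip}, $f_s(s_i)\ge f_s(s)-16\theta_1-2\delta>f_s(s)-\theta_2/2$. Hence $s_i\notin U_s$, and~\eqref{near} gives $h_s(i)\ge1-4\theta_1-1/5\ge3/4$.
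\end{proof}

\subsection{Error Bound for Algorithm~\ref{alg2}}

\begin{theorem}\label{th2}
There is an absolute constant $c>0$ with the following property. Let $X$ satisfy Assumption~\ref{ass} with $\epsilon\le c\sigma$. With probability at least $1-1/n$, Algorithm~\ref{alg2} stops after
\[
\Ot\bigl(\nnz(X)+(nr^2+r^4)\log2\kappa\bigr)
\]
operations, and its output satisfies~\eqref{concl}.
\end{theorem}
\begin{proof}
Since $\sigma/2\le\lambda_0\le2K$, one of the first $O(\log2\kappa)$ trials has the right scale. Suppose that it is reached.

We claim that, after each phase, $Q$ contains a $(\theta_1/20)$-pure column for every index visible in that phase. Assume this for the previous phase, if there is one. By~\eqref{few}, Lemma~\ref{cover} applies in phase $\rho$ with $k\le8r/\rho$; for $\rho=1$ we take $k=r$. By Lemma~\ref{loner}(a) and (b), every visible $w_i$ is exposed by some $f_s$ with gap $\theta_2/4$. By Lemma~\ref{cert}(a), the maximizer of $f_s$ is $(8\delta/\theta_2)$-pure for $i$. Since $8\delta/\theta_2\le\theta_1/20$, the claim follows.

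The number of draws in phase $\rho$ is at most
\[
D\bigl(1+k(1+\log_2n)\bigr)=\Ot(\rho+k\rho)=\Ot(r).
\]
Step 13 gives $|Q|\le|S|$, and there are $O(\log r)$ phases. So $|S|=\Ot(r)$ throughout.

Computing $G$, the vectors $y_l$ and the Gram matrices takes $\Ot(nr^2)$ operations. In each phase, step 6 makes $n+\Ot(r)$ tests, and steps 11 and 12 make $\Ot(r^2)$ tests. Steps 7, 13 and 15 evaluate $\Ot(r)$ vectors on all columns. The trial therefore takes $\Ot(nr^2+r^4)$ operations. The term $\nnz(X)$ is the cost of the initial sketch.

In the last phase all indices are visible. By Lemma~\ref{loner}, every $f_s$ exposes some $w_i$ with gap $\theta_2/4$, and every $w_i$ is exposed by some $f_s$. By Lemma~\ref{cert}(a), the cap $C_\gamma(f_s)$ contains $i$, and all its columns satisfy $h_j(i)>1/2$. So the caps avoid $0$, and two of them meet if and only if they correspond to the same vertex. The family in step 15 thus has exactly $r$ members.

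The algorithm therefore stops at some $\lambda>\zeta\sigma/2$. In whichever trial it stops, $\|f_s\|\le1/\lambda$ for all loners, and Lemma~\ref{cert}(b) and~\eqref{pure} give~\eqref{concl}.
\end{proof}

\section{Lower Bounds and Comparison with Other Algorithms}\label{lower}

\subsection{Noise Level and Error}

Examples in which the error is of order $\epsilon\kappa$ are known for particular methods~\cite{G19,BG25}. For completeness, here is an elementary one that applies to all methods.

\begin{theorem}\label{th3}
Let $r\ge3$ and $0<\epsilon\le s\le L$. There is a matrix $X$ that satisfies Assumption~\ref{ass} for two matrices $W$ and $W'$, both with $\sigma=\Theta(s)$ and $K=\Theta(L)$, such that every list of $r$ vectors has error at least $\epsilon L/(2s)$ for one of them, under every renumbering.
\end{theorem}
\begin{proof}
Let $t=\epsilon/s$. In the first three coordinates of $\R^r$, take
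\[
w_1=(L,0,s),\qquad w_2=(-L,0,s),\qquad w_3=(0,s,s),\qquad w_3'=(tL,s,s),
\]
and let $w_i=se_i$ for $i>3$. Let $W'$ be $W$ with $w_3$ replaced by $w'_3$, and let $X=[W,\,w_3']$. In $W$ and $W'$, the leading $3$-by-$3$ block is $\mathrm{diag}(L,s,s)$ times a matrix with entries in $[-1,1]$ and determinant $-2$. Hence $\sigma=\Theta(s)$ and $K=\Theta(L)$.

Both decompositions exist, because $w_3'$ is within $\epsilon$ of $(1-t)w_3+tw_1$, and $w_3$ is within $\epsilon$ of $(w_3'+tw_2)/(1+t)$. Two columns of $W'$ have first coordinate at least $tL$, while only one column of $W$ has a positive first coordinate. So every matching of the columns of $W$ with those of $W'$ contains a pair at distance at least $tL$. The triangle inequality concludes the proof.
\end{proof}

Thus the error $O(\epsilon\kappa)$ is optimal. At $\epsilon=s=\Theta(\sigma)$ the error is $\Omega(K)$, which is no better than returning zero vectors, so the noise level of Theorem~\ref{th2} is optimal as well.

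Table~\ref{tab} compares the guarantees. It omits the linear programming methods. Their bounds are stated in the $\ell_1$-norm, in terms of the distance from a vertex to the hull of the others, and they remain meaningful when $\sigma=0$.

\begin{table}[ht!]
\centering
\caption{Guarantees for full-rank $W$. Constants are omitted, as are logarithmic factors in the operation counts.}\label{tab}
\medskip
\begin{tabular}{|l||c|c|c|}
\hline
& Operations & Noise & Error\\
\hline\hline
SPA \cite{GV14} & $r\nnz(X)$ & $\sigma/(\sqrt r\kappa^2)$ & $\epsilon\kappa^2$\\
SPA preconditioned by SPA \cite{GM15} & $mnr$ & $\sigma/(\sqrt r\kappa^2)$ & $\epsilon\kappa$\\
SPA preconditioned by an ellipsoid \cite{GV15} & SVD and SDP & $\sigma/r^{3/2}$ & $\epsilon\kappa$\\
\hline
Algorithm~\ref{alg1} & $\nnz(X)+r^3$ & $\sigma/\sqrt r$ & $\epsilon\kappa$\\
Algorithm~\ref{alg2} & $\nnz(X)+nr^2+r^4$ & $\sigma$ & $\epsilon\kappa$\\
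\hline
\end{tabular}
\end{table}

\subsection{Running Time without the Full-Rank Assumption}

In the Orthogonal Vectors problem, we are given two sets $\mathcal A,\mathcal B\subseteq\{0,1\}^\ell$ of size $n$, and we ask whether $a^Tb=0$ for some $a\in\mathcal A$ and $b\in\mathcal B$. The Orthogonal Vectors hypothesis states that no randomized algorithm decides this in time $n^{2-\eta}\poly(\ell)$ for any $\eta>0$. It follows from the randomized Strong Exponential Time Hypothesis~\cite{W05}.

\begin{theorem}\label{th4}
Consider noiseless separable matrices $X=WH$, where $W$ has rank $r-1$ and its columns are the $r$ nonzero vertices of $\mathrm{conv}(0,x_1,\dots,x_n)$. Suppose that, for some constants $\eta>0$ and $C$, an algorithm given $X$ and $r$ finds these columns with probability $2/3$ in time $\Ot(r^{1-\eta}\nnz(X)+r^C)$. Then the Orthogonal Vectors hypothesis fails in the same model of computation.
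\end{theorem}
\begin{proof}
We may assume $\eta<1$ and $C\ge2$. Split $\mathcal A$ into groups of $g=\lceil n^{1/C}\rceil$ vectors, repeating vectors if necessary. Let the rows of $A\in\{0,1\}^{g\times\ell}$ be one group. Define an invertible linear map on $\R^\ell\times\R\times\R^g$, and a point for each $b\in\mathcal B$, by
\[
T(x,t,y)=(x,\;t,\;y+Ax-t\mathbf 1),\qquad x_b=\frac{(b,1,0)}{2(g+1)(\ell+1)} .
\]
Then $\|Tx_b\|_1\le1/2$. Moreover, $Tx_b$ has a negative entry if and only if $b$ is orthogonal to a row of $A$. Call such a $b$ a witness.

Let $\mathcal B'\subseteq\mathcal B$ contain exactly one witness $b^*$, and let $X=[T^{-1},(x_b)_{b\in\mathcal B'}]$. The columns of $TX$ are the unit vectors, some points of the unit simplex, and $Tx_{b^*}$. Each unit vector is the only maximizer of one coordinate, and $Tx_{b^*}$ is the only column with a negative entry. So $X$ has the required form, with $W=[T^{-1},x_{b^*}]$ and $r=g+\ell+2$. Also $\nnz(X)=O(n\ell)$.

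Sample $\mathcal B'$ from $\mathcal B$ at each rate $2^{-i}$, $0\le i\le\lceil\log_2n\rceil$. If a witness exists, then with constant probability one of these samples contains exactly one. Run the algorithm on each sample, stopping it at its time bound, and check the returned columns directly against $A$. This takes time $\Ot(ng^{1-\eta}\poly(\ell))$ per group, hence $\Ot(n^{2-\eta/C}\poly(\ell))$ in total. There are no false positives, so repetition gives any constant success probability.
\end{proof}

\section{Conclusion and Further Work}

For separable matrices with a full-rank factor $W$, the $r$ successive passes of SPA are unnecessary: the vertices can be found in nearly linear time, with stronger guarantees. With about the budget of SPA, one can reach the best noise level and the best error available to any algorithm. Three questions are left open.
\begin{itemize}
\item Can noise $c\sigma$ be tolerated in time $\Ot(\nnz(X))+\poly(r)$, or is there a true trade-off between Theorems~\ref{th1} and~\ref{th2}?
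\item Can the term $r^4$ in Theorem~\ref{th2} be lowered to $r^3$? It comes only from the pairwise tests in step 11.
\item Are there deterministic versions of these algorithms, and versions with constants small enough to compete with SPA in practice?
\end{itemize}

\end{document}
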